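\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\Prob{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\ind{\mathbb{I}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Hc{\mathcal{H}}
\newcommand\Mc{\mathcal{M}}
\newcommand\Bb{\mathbb{B}}
\newcommand\Db{\mathbb{D}}
\newcommand\Wb{\mathbb{W}}
\newcommand\weak{\rightsquigarrow}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\LL}{LL}
\allowdisplaybreaks[1]

\begin{document}

\title{What the Donsker property implies under strong mixing: invariance principles and the failure of the block bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent data, weak convergence of the empirical process over an arbitrary function class leads to sequential convergence, to a strong approximation and to consistency of the bootstrap. This article determines what becomes of each implication under strong mixing. For the first two, we find necessary and sufficient conditions on the mixing rate and the envelope. The third breaks down: a weighting scheme preserves tightness for all Donsker classes if and only if the weights are bounded in a discrete Besov norm of order $1/2$ and their total variation vanishes. This excludes the block and dependent multiplier bootstraps, whatever the block length. The moving block bootstrap can diverge even for a Vapnik--Chervonenkis Donsker class and an exponentially mixing reversible Markov chain.
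\end{abstract}

\section{Introduction}

Let $X=(X_i)_{i\in\Z}$ be a strictly stationary sequence in a Polish space, with marginal law $P$, and let $\Fc$ be a class of measurable functions whose envelope $F=\sup_{f\in\Fc}|f|$ is finite and integrable. We take $\Fc$ countable, so that all suprema are measurable. Put $Y_i(f)=f(X_i)-Pf$ and $S_n=Y_1+\dots+Y_n$, and write $\|\cdot\|$ for the norm of $\ell^\infty(\Fc)$. The empirical process and its sequential version are
\[
\Db_n(f)=n^{-1/2}S_n(f),\qquad \Bb_n(s,f)=n^{-1/2}S_{\ip{ns}}(f),\quad s\in[0,1].
\]
We call $\Fc$ \emph{Donsker for $X$} if $\Db_n\weak\Db$ in $\ell^\infty(\Fc)$ for a tight centered Gaussian process $\Db$. Our reference for weak convergence is van der Vaart and Wellner (1996), abbreviated VW.

For i.i.d.\ observations, the Donsker property has three consequences that require no further information on the size of $\Fc$.
\begin{itemize}
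\item[(I)] The process $\Bb_n$ converges weakly (VW, Theorem 2.12.1).
\item[(II)] If $P(F^2/\LL F)<\infty$, where $\LL x=\log\log(x\vee e^e)$, then $S_n$ can be approximated almost surely by a Gaussian random walk with error $o(\sqrt{n\LL n})$ (Dudley and Philipp, 1983). The corresponding law of the iterated logarithm is due to Heinkel (1979) and Goodman et al.\ (1981).
\item[(III)] The bootstrap is consistent in probability (Gin\'e and Zinn, 1990). So are multiplier and exchangeably weighted versions of it (Ledoux and Talagrand, 1986; Pr{\ae}stgaard and Wellner, 1993).
\end{itemize}
This article asks which of them remain true when independence is replaced by a condition on the strong mixing coefficients
\[
\alpha_n=\sup\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|: A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge n)\}.
\]

B\"ucher (2015) obtained (I) for lower-left orthants when $\alpha_n=O(n^{-a})$, $a>1$. His tool was an Ottaviani inequality for strongly mixing sequences which makes no reference to the index set. Dedecker et al.\ (2026) extended the argument to arbitrary classes whose envelope satisfies the condition of Doukhan et al.\ (1994); for bounded classes this reads $\sum\alpha_n<\infty$. See also Scholze and Steland (2024) for an approach through moment bounds. Some rate is needed: Giraudo and Voln\'y (2014) disproved (I) for a real sequence with all moments and mixing rate $n^{-1/2+\delta}$.

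Under strong mixing, the conclusion of (II) is known in particular spaces, such as the real line (Rio, 1995), Hilbert spaces (Dehling and Philipp, 1982) and, for distribution functions, $L^1$ (Dedecker and Merlev\`ede, 2023). As for (III), Radulovi\'c (1996a) showed that for the mean of a real strongly mixing sequence the central limit theorem does imply consistency of the moving block bootstrap of K\"unsch (1989). For empirical processes, consistency has been proved for specific classes: for orthants or half-lines under strong mixing by B\"uhlmann (1994), Peligrad (1998) and B\"ucher and Kojadinovic (2016), and for Vapnik--Chervonenkis (VC) classes under $\beta$-mixing by Radulovi\'c (1996b), among others. We know of no version of (II) or (III) for arbitrary Donsker classes under strong mixing.

We settle all three questions. Theorem~\ref{theo:limit} gives the exact conditions on the mixing rate and the envelope under which (I) and (II) hold. For bounded classes they are $n\alpha_n\to0$ and $\sum\alpha_n/\LL n<\infty$, respectively. Theorem~\ref{theo:weights} characterizes the weighting schemes that preserve tightness for every Donsker class. The answer is the same for exponential mixing as for the rate $o(1/n)$. Subsampling meets the criterion, whereas block and dependent multiplier bootstraps violate it for every block length. By Theorem~\ref{theo:vc}, the failure of (III) already occurs for VC classes of sets.

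The positive results start from B\"ucher's stopping argument, combined with the quantile truncation of Rio (1995). It also yields an inequality of the type of Hoffmann-J{\o}rgensen (1974). The use of about $\LL n$ blocks goes back to Pisier (1976), and the coupling of discretized block sums to Berkes and Philipp (1979). The negative results on resampling use random walks on expanders of large girth. These show that the Donsker property controls sums over time intervals, and controls other weighted sums only as far as the triangle inequality does.

\section{Main results}

Let $a=(a_n)_{n\ge1}$ be a nonincreasing null sequence in $[0,1)$, and let $Q:(0,1)\to(0,\infty)$ be nonincreasing, right-continuous and integrable. Denote by $\Mc(a,Q)$ the family of pairs $(X,\Fc)$ such that $\Fc$ is Donsker for $X$ and
\[
\alpha_n\le a_n\quad(n\ge1),\qquad \Prob\{F(X_0)>Q(u)\}\le u\quad(0<u<1).
\]
Set $q(u)=\min\{n\ge1:a_n\le u\}$ and $R=qQ$. Let $Z\ge0$ be a random variable with
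\[
\Prob(Z>x)=\int_0^1\ind\{R(u)>x\}\,\frac{du}{q(u)},\qquad x\ge0.
\]
This variable plays the part that the envelope plays for independent data. Consider the conditions
\begin{gather}
x^2\,\Prob(Z>x)\to0\quad(x\to\infty),\tag{S}\\
\E(Z^2/\LL Z)<\infty.\tag{L}
\end{gather}

\begin{theorem}\label{theo:limit}
\begin{itemize}
\item[(a)] Under \textup{(S)}, every pair in $\Mc(a,Q)$ satisfies $\Bb_n\weak\Bb$ in $\ell^\infty([0,1]\times\Fc)$, where $\Bb$ is the Brownian motion with $\Bb(1,\cdot)$ distributed as $\Db$.
\item[(b)] Under \textup{(L)}, for every pair in $\Mc(a,Q)$ there are independent copies $G_1,G_2,\dots$ of $\Db$, on an extension of the probability space, such that
\[
\Big\|S_n-\sum_{i=1}^nG_i\Big\|=o\big(\sqrt{n\LL n}\big)\quad\text{almost surely.}
\]
\item[(c)] Let $a_1>0$. If \textup{(S)} fails, some pair in $\Mc(a,Q)$ violates the conclusion of (a). If \textup{(L)} fails, some pair violates the conclusion of (b).
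\end{itemize}
\end{theorem}

The condition of Doukhan et al.\ (1994) is $\E Z^2=\int qQ^2<\infty$. It is strictly stronger than each of (S) and (L). For $a\equiv0$, the variable $Z$ has quantile function $Q$, and part (b) is the theorem of Dudley and Philipp. For $Q\equiv1$, we have $\E[Z\ind(Z>n)]=a_n$, so that (S) means $na_n\to0$ and (L) means $\sum a_n/\LL n<\infty$. Part (b) carries the compact and functional laws of the iterated logarithm over from $(G_i)$ to $(Y_i)$.

In the proofs, $C$ denotes constants that may change from line to line, and
\[
M_n=\max_{k\le n}\|S_k\|,\qquad h(x)=x^{-1}\E[Z\ind(Z>x)].
\]
Integrating the tail shows that (S) is equivalent to $x^2h(x)\to0$. Condition (L) gives $\int q^{1/2}Q^{3/2}=\E Z^{3/2}<\infty$. Since $q>n$ on $(0,a_n)$, it therefore implies $a_n=O(n^{-1/2})$. Given a Donsker class, we fix a closed separable subspace $E\subset\ell^\infty(\Fc)$ carrying $\Db$, and $c_0\ge1$ with
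\begin{equation}\label{eq:c0}
\sup_n\Prob(\|\Db_n\|>c_0)\le1/8.
\end{equation}
By Fernique's theorem, $\Prob(\|\Db\|>t)\le Ce^{-t^2/C}$. The lemmas quoted below are proved in Section~\ref{sec:aux}.

\begin{proof}[Proof of (a)]
Fix $k$. Each increment of $\Bb_n$ between the times $0,1/k,\dots,1$ converges weakly to $k^{-1/2}\Db$. Deleting the first $\ip{n^{1/4}}$ summands of each increment changes it by $o_\Prob(1)$ and makes the increments asymptotically independent. Hence $\Bb_n(\ip{ks}/k,f)$ converges weakly to $\Bb(\ip{ks}/k,f)$, which tends uniformly to $\Bb$ as $k\to\infty$.

Let $m=\lceil n/k\rceil$. For large $k$ and $n$, by \eqref{eq:ott} and \eqref{eq:c0}, the distance between $\Bb_n$ and its discretization exceeds $7\eps$ with probability at most
\[
k\,\Prob(M_m>7\eps\sqrt n)\le2k\,\Prob(\|S_m\|>\eps\sqrt n)+8km\,h(\eps\sqrt n).
\]
The upper limit in $n$ is at most $2k\Prob(\|\Db\|\ge\eps\sqrt k)$, which vanishes as $k\to\infty$.
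\end{proof}

\begin{proof}[Proof of (b)]
For large integers $N$, let $n=2^N$, let $k$ be the power of two in $[\log N,2\log N)$, and put
\[
m=n/k,\qquad g=\ip{m^{1/4}},\qquad p_N=n\,h(\sqrt m).
\]
Then $k\sqrt m$ is of order $\sqrt{n\LL n}$. It suffices to construct $(G_i)$ such that
\begin{equation}\label{eq:goal}
\max_{n<t\le2n}\Big\|\sum_{i=n+1}^t(Y_i-G_i)\Big\|=o(k\sqrt m)\quad\text{a.s. as }N\to\infty.
\end{equation}
Fix $\eps\in(0,1)$. The sums $\sum_N\sqrt m\,\ind(\eps k\sqrt m<z)$ and $\sum_Nk^{-1}\sqrt m\,\ind(\sqrt m<z)$ are of the order of their last terms, hence $O(z/\LL z)$. By (L) and Fubini's theorem,
\begin{equation}\label{eq:sum1}
\sum_Nn\,h(\eps k\sqrt m)<\infty,\qquad\sum_Np_N/k^2<\infty.
\end{equation}
Call $N$ \emph{regular} if $p_N\le k^{-2}$, and irregular otherwise. The second series gives
\begin{equation}\label{eq:sum2}
\sum_{N\text{ regular}}p_N^2+\sum_{N\text{ irregular}}k^{-4}<\infty.
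\end{equation}
By Lemma~\ref{lem:tail}(c), for each $\Lambda>0$ and all large regular $N$,
\begin{equation}\label{eq:reg}
\Prob(M_m>t\sqrt m)\le C_\Lambda e^{-\Lambda t}+8p_N/k,\qquad t\ge0.
\end{equation}

\emph{Step 1: oscillation within a block.} Let $\psi_N(\eps)=\Prob(M_m>\eps k\sqrt m)$. We claim that
\begin{equation}\label{eq:osc}
\sum_Nk\,\psi_N(\eps)<\infty\qquad\text{for all }\eps>0.
\end{equation}
Write $e_N$ for any nonnegative terms with $\sum ke_N<\infty$. By \eqref{eq:hj} and \eqref{eq:sum1},
\[
\psi_N(7\eps)\le\psi_N(\eps)^2+e_N.
\]
For regular $N$, \eqref{eq:reg} with $\Lambda=1/\eps$ gives $k\psi_N(\eps)^2\le Cke^{-2k}+Cp_N^2$, which is summable. For irregular $N$, \eqref{eq:ott} and Lemma~\ref{lem:tail}(b) give $\psi_N(7\eps)\le Ck^{-2}+e_N$. Two applications of the last display then yield $\psi_N(7^3\eps)\le Ck^{-8}+e_N$. As $\eps$ is arbitrary, \eqref{eq:osc} follows from \eqref{eq:sum2}.

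\emph{Step 2: the coupling.} Divide $(n,2n]$ into $k$ blocks of length $m$. For $j\le k$, let $B_j$ be $m^{-1/2}$ times the sum of the $Y_i$ over the $j$th block, its first $g$ indices omitted. Take a dense sequence $z_1=0,z_2,\dots$ in $E$. Let $\hat B_j$ be the first of the points nearest to $B_j$ among $z_1,\dots,z_N$, and let
\[
\rho_j=N\wedge N^{-1}\big\lceil N\|B_j-\hat B_j\|\big\rceil.
\]
The pair $(\hat B_j,\rho_j)$ is measurable and takes at most $2N^3$ values. Its law does not depend on $j$. Since $z_1=0$, we have $\|B_j-\hat B_j\|\le\|B_j\|$. The Donsker property gives $\|B_1-\hat B_1\|\to0$ in probability as $N\to\infty$. Hence $\rho_1\to0$ in probability and $\hat B_1\weak\Db$ in $E$.

Arrange the pairs for all $N$ and $j$ in temporal order. If a variable takes $J$ values, its $\beta$-mixing coefficient with any $\sigma$-field is at most $J$ times its $\alpha$-mixing coefficient. Berbee's lemma (Rio, 2017, Lemma 5.1) replaces a variable by a copy independent of a given $\sigma$-field, the two differing with probability equal to the $\beta$-coefficient. Applied successively, it gives independent pairs $(\hat B_j^*,\rho_j^*)$, each with the law of $(\hat B_j,\rho_j)$ and different from it with probability at most $2N^3\alpha_g$. Since $\sum_NkN^3\alpha_g<\infty$, almost surely only finitely many pairs are changed.

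By Skorokhod's theorem, there are couplings of the laws of $\hat B_1$ and $\Db$ under which the distance tends to zero in probability. Use them, with independent randomization, to attach to each $\hat B_j^*$ a copy $\Gamma_j$ of $\Db$. All these copies are independent. By means of regular conditional distributions, choose an i.i.d.\ sequence $(G_i)$ of copies of $\Db$ whose sum over each block is $\sqrt m\,\Gamma_j$.

For each $N$, the variables $\zeta_j=\rho_j^*+\|\hat B_j^*-\Gamma_j\|$, $j\le k$, are i.i.d., and $\zeta_1\to0$ in probability. Since $\rho_j+\|\hat B_j\|\le1+3\|B_j\|$,
\begin{equation}\label{eq:zeta}
\Prob(\zeta_1>1+4t)\le\Prob(\|S_{m-g}\|>t\sqrt m)+\Prob(\|\Db\|>t),\qquad t\ge0.
\end{equation}

\emph{Step 3: $\sum_{j\le k}\zeta_j=o(k)$ almost surely.} By \eqref{eq:osc}, \eqref{eq:zeta} and the Borel--Cantelli lemma, almost surely $\max_j\zeta_j\le\eps k$ for all large $N$.

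Suppose first that $N$ is irregular, and set $\tilde\zeta_j=\zeta_j\wedge\eps k$. Lemma~\ref{lem:tail}(b) and \eqref{eq:zeta} give $\Prob(\zeta_1>t)\le Ct^{-2}$ for $t\le k$. Hence $\E\tilde\zeta_1^2\le C\log k$, and $\E\tilde\zeta_1\to0$ by dominated convergence. For independent centered variables bounded above by $y$, with total variance at most $V$, Bennett's inequality bounds the probability that the sum exceeds $z$ by $\{eV/(zy)\}^{z/y}$. With $y=\eps k$ and $z=5y$, we obtain
\[
\Prob\Big(\sum_j\tilde\zeta_j>6\eps k\Big)\le\Big(\frac{C\log k}{\eps^2k}\Big)^5=O(k^{-4}).
\]
This is summable over irregular $N$.

Suppose now that $N$ is regular. By \eqref{eq:reg} and \eqref{eq:zeta}, for every $\Lambda$ we have $\Prob(\zeta_1>t)\le C'_\Lambda e^{-\Lambda t}+8p_N/k$. Let $t_N\in[0,\infty]$ be the least $t$ with $\Prob(\zeta_1>t)\le16p_N/k$, and set $\tilde\zeta_j=\zeta_j\wedge t_N$. Then $\Prob(\tilde\zeta_1>t)\le2C'_\Lambda e^{-\Lambda t}$ for all $t\ge0$. Taking $\Lambda>3/\eps$ gives $\E\exp(3\tilde\zeta_1/\eps)\to1$. Thus, eventually,
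\[
\Prob\Big(\sum_j\tilde\zeta_j>\eps k\Big)\le e^{-3k}e^k\le N^{-2}.
\]
The probability that two of the $\zeta_j$ exceed $t_N$ is at most $(16p_N)^2$, which is summable over regular $N$. A single such term contributes at most $\eps k$. In both cases, therefore, almost surely $\sum_j\zeta_j\le6\eps k$ for all large $N$.

\emph{Step 4: conclusion.} By \eqref{eq:osc}, almost surely $\max_j\|B_j\|\le N$ for all large $N$, so that eventually $\|B_j-\Gamma_j\|\le\zeta_j$ for all $j$. The left-hand side of \eqref{eq:goal} is then at most $\sqrt m\sum_j\zeta_j$ plus three terms. The first is the sum of $\|Y_i\|$ over the omitted indices, which exceeds $\eps k\sqrt m$ with probability $O(g/\sqrt m)$. The second is the largest partial sum of the $Y_i$ within a block, which is covered by \eqref{eq:osc}. The third is its analogue for the $G_i$. By L\'evy's inequality it exceeds $\eps k\sqrt m$ with probability at most $2k\Prob(\|\Db\|>\eps k)$. All these probabilities are summable in $N$, which proves \eqref{eq:goal}.
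\end{proof}

\begin{proof}[Proof of (c)]
Like Giraudo and Voln\'y (2014), we use a coboundary built from rare tents. Take a Poisson process of points $(j,u)\in\Z\times(0,a_1)$, with intensity $du/\{3q(u)\}$ for each $j$. Here $q(u)\ge2$. Put $w(u)=\ip{q(u)/2}\ge q(u)/3$ and
\[
\eta_i=\max_{(j,u)}Q(u)\{w(u)-|i-j|\}_+,\qquad X_i=\eta_i-\eta_{i-1}.
\]
The point $(j,u)$ affects $X_i$ only if $i$ lies in its \emph{window} $(j-w(u),j+w(u)]$, which contains at most $q(u)$ integers. The expected number of points with $u<v$ whose window contains a given integer is thus at most $v/3$. In particular $\eta_i$ is finite, and $\Prob\{|X_0|>Q(v)\}\le v$.

A window containing both $0$ and $n$ has $q(u)>n$, that is, $u<a_n$. Such points occur with probability at most $a_n/3$, and their removal makes $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ independent. Hence $\alpha_n\le a_n$. The variable $X_0$ is integrable, and centered by the ergodic theorem. For $\Fc=\{\mathrm{id}\}$ we get $S_n=\eta_n-\eta_0$, so the pair belongs to $\Mc(a,Q)$, with $\Db=0$.

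Let $H_j\le\eta_j$ be the height of the tallest tent centered at $j$. The $H_j$ are i.i.d., and $\Prob(H_j>x)\ge1-\exp\{-\Prob(Z>3x)/3\}$ for large $x$. If (S) fails, $n^{-1/2}\max_{j\le n}H_j$ does not tend to zero in probability. If (L) fails, then $\sum_n\Prob(H_n>\sqrt{n\LL n})=\infty$, so these independent events occur infinitely often.
\end{proof}

We turn to resampling. A \emph{weighting scheme} is a sequence of random vectors $W_n=(W_{n1},\dots,W_{nn})$, independent of $X$ and extended by zero to $\Z$. It defines the process
\[
\Wb_n=\sum_iW_{ni}Y_i.
\]
For the moving block bootstrap with block length $\ell$, let $k=\ip{n/\ell}$, draw $T_1,\dots,T_k$ independently and uniformly from $\{0,\dots,n-\ell\}$, and set
\begin{equation}\label{eq:mbb}
W_{ni}=\frac{K_i-k\ell/n}{\sqrt{k\ell}},\qquad K_i=\#\{j:T_j<i\le T_j+\ell\}.
\end{equation}
Consistency of a scheme means that, conditionally on the data, $\Wb_n$ converges weakly to $\Db$ in probability. It amounts to the same property for finite subclasses together with asymptotic tightness of $\Wb_n$ (compare VW, Section 2.9). Only the second requirement involves the size of $\Fc$. For a finitely supported sequence $w$, define
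\[
\Delta_j(w)=\sum_{i\in\Z}|w_i-w_{i-2^j}|,\qquad[w]=\sum_{j\ge0}2^{-j/2}\Delta_j(w).
\]
Thus $\Delta_0$ is the total variation, and $[\,\cdot\,]$ is a discrete form of the norm of the Besov space $B^{1/2}_{1,1}$.

\begin{theorem}\label{theo:weights}
Consider the condition
\begin{equation}
[W_n]=O_\Prob(1)\quad\text{and}\quad\Delta_0(W_n)=o_\Prob(1).\tag{W}
\end{equation}
\begin{itemize}
\item[(a)] Under \textup{(W)} and \textup{(S)}, the sequence $\Wb_n$ is asymptotically tight in $\ell^\infty(\Fc)$ for every pair in $\Mc(a,Q)$.
\item[(b)] For every $\lambda\in(0,1)$ there is a stationary reversible Markov chain $X$ with $\alpha_n\le\lambda^n$ and the following property. For each scheme violating \textup{(W)}, there is a class with $F\le1$ that is Donsker for $X$ and for which $\Wb_n$ is not asymptotically tight.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
For a sequence $(y_i)$ in a vector space, let $y_i^{(j)}=2^{-j}(y_i+\dots+y_{i+2^j-1})$. Then $y_i^{(j)}-y_i^{(j+1)}=\frac12(y_i^{(j)}-y_{i+2^j}^{(j)})$. Summation by parts gives
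\begin{equation}\label{eq:parts}
\sum_iw_iy_i=\frac12\sum_{j=0}^{J-1}\sum_i(w_i-w_{i-2^j})\,y_i^{(j)}+\sum_iw_iy_i^{(J)}.
\end{equation}
By Lemma~\ref{lem:tail}(a), the variables $\|\Db_n\|$ are uniformly integrable. For $y=Y$, the expected norm of the last sum therefore vanishes as $J\to\infty$. Stationarity yields the multiplier inequality
\begin{equation}\label{eq:mult}
\E\Big\|\sum_iw_iY_i\Big\|\le\frac12\sum_{j\ge0}2^{-j/2}\Delta_j(w)\,\E\|\Db_{2^j}\|.
\end{equation}
In particular, $\|\Wb_n\|=O_\Prob(1)$.

The class $\Fc$ is totally bounded for the standard deviation semimetric $d$ of $\Db$. Inequality \eqref{eq:mult} also holds for the seminorm $\|z\|_\delta=\sup_{d(f,f')\le\delta}|z(f)-z(f')|$. By uniform integrability, $\E\|\Db_{2^j}\|_\delta\le\E\|\Db\|_\delta+\delta$ for all but finitely many $j$. For the remaining $j$ we use $\Delta_j\le2^j\Delta_0$, and obtain
\[
\E(\|\Wb_n\|_\delta\mid W_n)\le(\E\|\Db\|_\delta+\delta)\,[W_n]+C_\delta\,\Delta_0(W_n).
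\]
Since $\E\|\Db\|_\delta\to0$ as $\delta\to0$, condition (W) gives asymptotic equicontinuity. Theorem 1.5.7 in VW completes the proof.
\end{proof}

The chain in part (b) is constructed as follows. For $s\ge2$, let $\Hc_s$ be a finite regular graph with vertex set $V_s$ such that
\begin{itemize}
\item its degree is at least $s^{12}$;
\item it has no cycle of length at most $2s^{10}$;
\item the transition matrix of its simple random walk has $L^2$-norm at most $\lambda$ on functions with mean zero.
\end{itemize}
Such graphs exist. For each prime $p\equiv1\pmod4$, Lubotzky et al.\ (1988) construct connected non-bipartite $(p+1)$-regular graphs of arbitrarily large girth whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt p$. Let $(X_i^s)_{i\in\Z}$ be the stationary simple random walk on $\Hc_s$, and let $(U_i)$ be i.i.d.\ uniform on $[0,1]$, all these sequences being independent. Put
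\begin{equation}\label{eq:chain}
X_i=(U_i,X_i^2,X_i^3,\dots),
\end{equation}
and write $x=(u,x^2,x^3,\dots)$ for a generic state.

A \emph{path} is a sequence of distinct vertices in which consecutive ones are adjacent. For a path $\gamma=(\gamma_1,\dots,\gamma_s)$ in $\Hc_s$ and $v\in[-1,1]^s$, let
\[
f_{\gamma,v}(x)=\sum_{t=1}^sv_t\,\ind(x^s=\gamma_t).
\]
Note that $P|f_{\gamma,v}|\le s/|V_s|\le s^{-11}$. Given a nondecreasing function $\phi\ge0$, call $v$ \emph{admissible} if $|\sum_{t\in I}v_t|\le\phi(|I|)$ for all intervals $I\subset\{1,\dots,s\}$. Let $\Fc_s(\phi)$ consist of all $f_{\gamma,v}$ with admissible $v$. By Lemma~\ref{lem:graph}, every countable subclass of $\bigcup_s\Fc_s(\phi)$ is Donsker as soon as $\phi(m)=o(\sqrt m)$. On the other hand, $\gamma$ can be taken to be the observed trajectory, and then any admissible pattern appears in the data.

\begin{proof}[Proof of (b)]
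Suppose that $\Wb_n$ is asymptotically tight for every Donsker class with $F\le1$ for the chain \eqref{eq:chain}. We derive (W). Take a null sequence $(\eps_j)_{j\ge0}$ in $(0,1]$ and put
\[
\phi(m)=\frac27\sum_{j\ge0}\eps_j2^{-j/2}(m\wedge2^j).
\]
Then $\phi(1)\le1$ and $\phi(m)=o(\sqrt m)$. Let $\Fc_s$ be a countable, uniformly dense subset of $\Fc_s(\phi)$. The class $\Fc=\bigcup_s\Fc_s$ is Donsker.

Choose $s_n>n$ so large that $s_n^{-11}\sum_i|W_{ni}|\to0$ in probability. Then $\Wb_n(f_n)\to0$ in probability for all nonrandom $f_n\in\Fc_{s_n}$. By Theorem 1.5.6 in VW, there are finite partitions of $\Fc$ on whose cells the oscillation of $\Wb_n$ is asymptotically as small as we please. Picking one $f_n$ in each cell that meets $\Fc_{s_n}$, we find
\begin{equation}\label{eq:small}
\sup_{f\in\Fc_{s_n}}|\Wb_n(f)|=o_\Prob(1).
\end{equation}

Given $w=W_n$, let $\sigma_{j,i}$ be the sign of $w_i-w_{i-2^j}$, and define
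\[
v_i=\frac17\sum_{j\ge0}\eps_j2^{-j/2}(\sigma_{j,i}-\sigma_{j,i+2^j}).
\]
The sum of $\sigma_{j,i}-\sigma_{j,i+2^j}$ over an interval $I$ has modulus at most $2(|I|\wedge2^j)$. Hence $(v_1,\dots,v_{s_n})$ is admissible. Moreover,
\[
\sum_iw_iv_i=\frac17\sum_{j\ge0}\eps_j2^{-j/2}\Delta_j(w).
\]
By Lemma~\ref{lem:graph}(b), with probability tending to one $\gamma=(X_1^{s_n},\dots,X_{s_n}^{s_n})$ is a path. In that case $f_{\gamma,v}(X_i)=v_i$ for $i\le n$, so $\Wb_n(f_{\gamma,v})$ differs from $\sum_iw_iv_i$ by at most $s_n^{-11}\sum_i|w_i|$. From \eqref{eq:small} we conclude that
\begin{equation}\label{eq:all}
\sum_{j\ge0}\eps_j2^{-j/2}\Delta_j(W_n)=o_\Prob(1)
\end{equation}
for every null sequence $(\eps_j)$ in $(0,1]$.

The term $j=0$ gives $\Delta_0(W_n)=o_\Prob(1)$. Suppose that $[W_n]$ is not bounded in probability. Then there are $\delta>0$ and strictly increasing sequences $n_r$ and $J_r$, $r\ge1$, with
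\[
\Prob\Big\{\sum_{j\le J_r}2^{-j/2}\Delta_j(W_{n_r})>r\Big\}>\delta.
\]
The choice $\eps_j=1/r$ for $J_{r-1}<j\le J_r$, where $J_0=-1$, contradicts \eqref{eq:all}.
\end{proof}

The indicator of an interval $I$ satisfies $[\ind_I]\le C\sqrt{|I|}$ and $\Delta_0(\ind_I)=2$. Hence subsampling (Politis and Romano, 1994) satisfies (W) whenever the window length tends to infinity. So do the weights $n^{-1/2}\varphi(i/n)$, if $\varphi$ has bounded variation or is H\"older continuous of order greater than $1/2$. Conversely, \eqref{eq:parts} with $y=w$ gives
\[
\sum_iw_i^2\le\frac12\,[w]\,\sup_I|I|^{-1/2}\Big|\sum_{i\in I}w_i\Big|.
\]
Thus, if (W) holds and $\sum_iW_{ni}^2$ stays away from zero, the weights must remain correlated with those of a single subsampling window. Schemes that combine many blocks are excluded.

\begin{corollary}\label{cor:boot}
Let $W_{ni}=n^{-1/2}\xi_{ni}$ with $\sup_{n,i}\E\xi_{ni}^2<\infty$. Suppose that there are powers of two $b_n=o(n)$ with
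\[
\liminf_{n\to\infty}\frac1n\sum_i\E|\xi_{ni}-\xi_{n,i-b_n}|>0.
\]
Then $\Wb_n$ fails to be asymptotically tight for some uniformly bounded Donsker class of the chain \eqref{eq:chain}.
\end{corollary}

\begin{proof}
The variables $A_n=n^{-1}\sum_i|\xi_{ni}-\xi_{n,i-b_n}|$ are bounded in $L^2$ and their means stay away from zero, so they do not tend to zero in probability. Since $[W_n]\ge\sqrt{n/b_n}\,A_n$, condition (W) fails.
\end{proof}

The corollary applies to \eqref{eq:mbb} for every $\ell=o(n)$. Indeed, take $\ell<b_n\le2\ell$; for $3\ell\le i\le n-\ell$, the counts $K_i$ and $K_{i-b_n}$ converge in law to independent Poisson variables with mean one. With the same $b_n$, it applies to $\ell$-dependent multipliers with unit variance and bounded fourth moments, as used by B\"ucher and Kojadinovic (2016). The next result shows that the class responsible need not be large.

\begin{theorem}\label{theo:vc}
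Let $\ell=\ell_n\to\infty$ with $\ell_n=o(n)$. There is a countable class of sets of VC dimension at most $15$ which is Donsker for the chain \eqref{eq:chain}, and for which the moving block bootstrap \eqref{eq:mbb} satisfies $\|\Wb_n\|\to\infty$ in probability.
\end{theorem}

\begin{proof}
\emph{Step 1: the weights resonate with some frequency.} Put $\omega_r=r^{-4}$ and
\[
\Xi_n(r)=r^{-2}\sum_iW_{ni}\cos(\omega_ri),\qquad\Xi_n^*=\max_{\ell^{1/4}/2\le r\le\ell^{1/4}}|\Xi_n(r)|.
\]
Fix distinct $\theta_1,\dots,\theta_J\in[1,2]$, and let $r_b=\ip{(\ell/\theta_b)^{1/4}}$, so that $\ell\omega_{r_b}\to\theta_b$. Summing the cosines over each block gives, with $\omega=\omega_{r_b}$,
\[
\Xi_n(r_b)=\sqrt{\frac\omega\ell}\,\frac{\sin(\ell\omega/2)}{\sin(\omega/2)}\cdot\frac1{\sqrt k}\sum_{j=1}^k\cos\Big\{\omega\Big(T_j+\frac{\ell+1}2\Big)\Big\}+O(k^{-1/2}).
\]
The factor before the dot tends to $2\theta_b^{-1/2}\sin(\theta_b/2)>1/2$. The characteristic function of $T_1$ is $O(1/k)$ at each $\omega_{r_b}$, and at each nonzero sum or difference of two of them. Hence the vector of the $J$ cosines has mean $O(1/k)$, and its covariance matrix tends to half the identity. By Lindeberg's theorem, the $\Xi_n(r_b)$ converge jointly to independent normal variables with variances at least $1/8$. Since $J$ is arbitrary, $\Xi_n^*\to\infty$ in probability. Choose a nonincreasing null sequence $(\eps_n)$ in $(0,1]$ such that still $\eps_n\Xi_n^*\to\infty$ in probability.

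\emph{Step 2: the class.} Choose a strictly increasing sequence $s(r)\ge r$, $r\ge2$, such that $s(r)\ge n$ whenever $\ell_n\le16r^4$. This is possible because $\ell_n\to\infty$. Put
\[
v_t^r=\frac{\eps_r}{4r^2}\cos(\omega_rt),\quad t\le s(r),\qquad A_{r,\gamma}=\{x:u\le1/r+f_{\gamma,v^r}(x)\},
\]
where $\gamma$ runs through the paths with $s(r)$ vertices in $\Hc_{s(r)}$. The class consists of all $A_{r,\gamma}$; we call $r$ the level. The intervals with centers $1/r$ and radii $1/(4r^2)$ are disjoint, so any two sets of different levels are nested.

Suppose that $16$ points $x_1,\dots,x_{16}$ are shattered. Fix a set, of level $r$ say, that picks out $x_{16}$ alone. A set containing $x_{15}$ but not $x_{16}$ is not nested with it and hence has level $r$. Thus the sets of level $r$ shatter $x_1,\dots,x_{14}$. One of them disagrees with $\{u\le1/r\}$ at all $14$ points. The $s(r)$th coordinates of these points therefore lie on one path $\gamma^0$.

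By Lemma~\ref{lem:graph}(b), the value of any $f_{\gamma,v^r}$ at the $t$th vertex of $\gamma^0$ has the form $\ind(t\in I)\{b_1\cos(\omega_rt)+b_2\sin(\omega_rt)\}$, where $I$ is an interval. Intervals pick out at most $1+14+\binom{14}2=106$ subsets of $14$ points. Likewise, $14$ closed half-planes in the variable $(b_1,b_2)$ produce at most $106$ membership patterns. As $106^2<2^{14}$, we have a contradiction.

\emph{Step 3: the class is Donsker.} Every $v^r$ is admissible for
\[
\phi(m)=\sup_{r\ge2}\frac{\eps_r}{4r^2}(m\wedge\pi r^4).
\]
The $r$th term is bounded in $m$ and is at most $\eps_r\sqrt m$, so $\phi(m)=o(\sqrt m)$. For $A=A_{r,\gamma}$ and $f=f_{\gamma,v^r}$,
\[
\Db_n(\ind_A)=\Db_n(f)+\frac1{\sqrt n}\sum_{i=1}^n\{\ind_A(X_i)-1/r-f(X_i)\}.
\]
By \eqref{eq:levels}, the supremum of $|\Db_n(f)|$ over the levels $r\ge r_0$ tends to zero in probability as $n\to\infty$ and then $r_0\to\infty$.

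Given the random walks, the summands in the second term are independent and centered. The sets of level $r\ge r_0$ lie in $\{u\le2/r_0\}$. Symmetrization and the entropy bound for VC classes (VW, Lemma 2.3.1, Corollary 2.2.8 and Theorem 2.6.4) bound the expected supremum of this term over those sets by
\[
C\,\E\big(n^{-1}\#\{i\le n:U_i\le2/r_0\}\big)^{1/2}\le C\sqrt{2/r_0}.
\]
Only finitely many sets have level below $r_0$. The finite-dimensional distributions converge, because the summands are bounded and exponentially mixing. Hence the class is Donsker.

\emph{Step 4: divergence.} Let $r$ attain the maximum in $\Xi_n^*$. It depends only on the weights, and $r\le n\le s(r)$. With probability at least $1-n^{-2}$, the first $s(r)$ positions of the walk on $\Hc_{s(r)}$ form a path $\gamma$. Since the weights sum to zero, we then have
\[
\Wb_n(\ind_{A_{r,\gamma}})=\frac{\eps_r}4\,\Xi_n(r)+\sum_iW_{ni}\{\ind(U_i\le1/r+v_i^r)-1/r-v_i^r\}.
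\]
The last sum has second moment at most $\E\sum_iW_{ni}^2=O(1)$. The first term has modulus at least $\eps_n\Xi_n^*/4$, which tends to infinity in probability.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

Inequality \eqref{eq:ott} below is Lemma 3 of B\"ucher (2015) with an explicit remainder. Inequality \eqref{eq:hj} is its Hoffmann-J{\o}rgensen counterpart.

\begin{lemma}[Two maximal inequalities]\label{lem:max}
For every pair in $\Mc(a,Q)$, all $n\ge1$, $s,t\ge0$ and $x\ge R(1/2)$,
\begin{align}
\Prob(M_n>s+t+5x)\min_{k\le n}\Prob(\|S_k\|\le t)&\le\Prob(\|S_n\|>s)+4nh(x),\label{eq:ott}\\
\Prob(M_n>s+t+5x)&\le\Prob(M_n>s)\,\Prob(M_n>t)+4nh(x).\label{eq:hj}
\end{align}
\end{lemma}

\begin{proof}
Let $u\le1/2$ be the Lebesgue measure of $\{R>x\}$. If $u=0$, read $q(u)$ and $Q(u)$ as right limits. By right-continuity $R(u)\le x$, and $\int_0^uQ=xh(x)$. Put $\ell=\ip{x/Q(u)}$. Then $\ell\ge q(u)$ and $\ell\ge x/\{2Q(u)\}$, whence
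\[
\alpha_\ell/\ell\le2uQ(u)/x\le2h(x).
\]
The function $F'=\{F-Q(u)\}_+$ satisfies $PF'\le xh(x)$, and $\|Y_i\|\le2Q(u)+F'(X_i)+PF'$. Let $\Omega_0$ be the event that $\sum_{i\le n}\{F'(X_i)+PF'\}\le x$. By Markov's inequality, $\Prob(\Omega_0^c)\le2nh(x)$. On $\Omega_0$, every sum of at most $2\ell$ consecutive terms among $Y_1,\dots,Y_n$ has norm at most $5x$.

For a first passage time $\tau$ of $\|S_k\|$ and $j\ge1$, let
\[
C_j=\{(j-1)\ell<\tau\le j\ell\wedge n\},\qquad n_j=(j+1)\ell\wedge n.
\]
For any events $D_j\in\sigma(X_i:n_j<i\le n)$,
\begin{equation}\label{eq:decouple}
\sum_j|\Prob(C_j\cap D_j)-\Prob(C_j)\Prob(D_j)|\le(n/\ell)\,\alpha_\ell\le2nh(x),
\end{equation}
because the terms with $n_j=n$ vanish.

For \eqref{eq:ott}, let $\tau$ be the first passage above $s+t+5x$, and let $D_j=\{\|S_n-S_{n_j}\|\le t\}$. Each $\Prob(D_j)$ is at least the minimum in \eqref{eq:ott}, and $\|S_n\|>s$ on $C_j\cap D_j\cap\Omega_0$. Summing over $j$ and using \eqref{eq:decouple} gives the claim.

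For \eqref{eq:hj}, let $\tau$ be the first passage above $s$, and let $D_j$ be the event that $\|S_k-S_{n_j}\|>t$ for some $k\in(n_j,n]$. Then $\Prob(D_j)\le\Prob(M_n>t)$. On $C_j\cap\Omega_0$ we have $\|S_k\|\le s+5x$ for all $k\le n_j$, since $n_j-(\tau-1)\le2\ell$. Hence $\{M_n>s+t+5x\}\cap\Omega_0\subset\bigcup_j(C_j\cap D_j)$, and \eqref{eq:decouple} applies again.
\end{proof}

\begin{lemma}[Tail bounds implied by the Donsker property]\label{lem:tail}
Consider a pair in $\Mc(a,Q)$.
\begin{itemize}
\item[(a)] Under \textup{(S)}, $\Prob(M_m>t\sqrt m)\le Ct^{-2}$ for all $m\ge1$ and $t>0$.
\item[(b)] Under \textup{(L)}, $\Prob(\|S_m\|>t\sqrt m)\le Ct^{-2}$ for all large $m$ and $0<t\le\log m$.
\item[(c)] Let $m\to\infty$ along a sequence on which $mh(\sqrt m)\to0$, and let $\Lambda>0$. For all large $m$ in the sequence and all $t\ge0$,
\[
\Prob(M_m>t\sqrt m)\le C_\Lambda e^{-\Lambda t}+8mh(\sqrt m).
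\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p(t)=\sup_m\Prob(M_m>t\sqrt m)$. For large $t$, we have $mh(t\sqrt m)\le Ct^{-2}$ uniformly in $m$. Tightness of $\|\Db_m\|$ and \eqref{eq:ott} give $p(t)\to0$, while \eqref{eq:hj} gives $p(7t)\le p(t)^2+Ct^{-2}$. As soon as $p(t)\le1/98$, it follows that
\[
(7t)^2p(7t)\le\tfrac12t^2p(t)+49C.
\]
Hence $t^2p(t)$ is bounded.

(b) We stop only at multiples of $m$. Let $b\le(\log m)^2$ be a positive integer, $y=c_0\sqrt{2bm}$ and $g=\ip{m^{1/4}}$. For $j\le2b$, let $C_j$ be the event that $j$ is the first index with $\|S_{jm}\|>3y$, and let
\[
D_j=\{\|S_{2bm}-S_{(jm+g)\wedge2bm}\|\le y\}.
\]
By \eqref{eq:c0}, $\Prob(D_j)\ge7/8$. On $C_j\cap D_j$, either $\|S_{2bm}\|>y$ or $\|S_{jm+g}-S_{jm}\|>y$. Therefore
\[
\tfrac78\,\Prob\Big(\bigcup_jC_j\Big)\le\tfrac18+2b\alpha_g+4bg\,PF/y.
\]
Since $\alpha_g=O(g^{-1/2})$, the last two terms tend to zero uniformly in $b$. Thus $\Prob(\bigcup_jC_j)\le1/4$ for large $m$.

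Outside this union, the $b$ increments $S_{2jm}-S_{(2j-1)m}$, $j\le b$, all have norm at most $6y$. They are separated by gaps of length $m$. With $p=\Prob(\|S_m\|>6y)$, we obtain $3/4\le(1-p)^b+b\alpha_m$. For large $m$ this gives $(1-p)^b\ge1/2$, hence $p\le1/b$. Take $b=\ip{t^2/(72c_0^2)}$; if this is zero, the claim is trivial.

(c) For $b\ge c_0$, inequality \eqref{eq:ott} with $s=t=b\sqrt m$ and $x=\sqrt m$ yields
\[
\limsup_m\Prob\{M_m>(2b+5)\sqrt m\}\le2\,\Prob(\|\Db\|\ge b).
\]
By Fernique's theorem, $b$ can be chosen so that the right-hand side is less than $\theta=e^{-\Lambda(2b+10)}$, and $\theta\le1/2$. Put $\pi_j=\Prob\{M_m>j(2b+10)\sqrt m\}$. For large $m$, \eqref{eq:hj} gives $\pi_{j+1}\le\theta\pi_j+4mh(\sqrt m)$ for all $j\ge0$. Hence $\pi_j\le\theta^j+8mh(\sqrt m)$, which proves the claim with $C_\Lambda=1/\theta$.
\end{proof}

\begin{lemma}[Random walks on expanders of large girth]\label{lem:graph}
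\begin{itemize}
\item[(a)] The chain \eqref{eq:chain} is reversible and satisfies $\alpha_n\le\lambda^n$.
\item[(b)] In $\Hc_s$, the common vertices of two paths with at most $s^{10}$ vertices each form a subpath of both, possibly empty or reversed. With probability at least $1-s^{-2}$, the sequence $(X_1^s,\dots,X_{s^{10}}^s)$ is a path.
\item[(c)] For all $m\ge1$ and $s_0\ge2$,
\begin{equation}\label{eq:levels}
\Prob\Big\{\sup_{s\ge s_0}\sup_{f\in\Fc_s(\phi)}|\Db_m(f)|>\frac1{s_0}+\frac{\phi(m)+1}{\sqrt m}\Big\}\le\frac{C_\lambda}{s_0}.
\end{equation}
If $\phi(m)=o(\sqrt m)$, every countable subclass of $\bigcup_s\Fc_s(\phi)$ is Donsker.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each coordinate is reversible. Finite products of eigenfunctions of the coordinate chains form an orthonormal basis of $L^2(P)$. The eigenvalue of each nonconstant product has modulus at most $\lambda$. So the $n$-step transition operator has norm at most $\lambda^n$ on centered functions, and the Markov property gives $\alpha_n\le\lambda^n$.

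(b) The union of the two paths has at most $2s^{10}$ vertices and is therefore a forest. In a forest, two vertices are joined by at most one path, which proves the first claim. A walk with $s^{10}$ positions that never reverses its preceding step is a path, since it would otherwise contain a short cycle. Each step is a reversal with probability at most $s^{-12}$.

(c) Fix $s$, and suppose first that $m\le s^{10}$. On the event in (b), the walk up to time $m$ meets each $\gamma$ in a subpath with at most $m$ vertices, visiting each of them once. Thus $\sum_{i\le m}f_{\gamma,v}(X_i)$ is the sum of $v$ over an interval of length at most $m$. Consequently,
\[
|S_m(f)|\le\phi(m)+ms^{-11}\le\phi(m)+1\qquad\text{for all }f\in\Fc_s(\phi).
\]

Suppose next that $m>s^{10}$. For $z\in V_s$, let $e_z=\ind_{\{z\}}-1/|V_s|$. Then $|e_z|\le1$, and its variance $\sigma^2$ is at most $1/|V_s|$. Let $T$ be the transition matrix on $\Hc_s$. By reversibility, the expected product of the values of $e_z$ at four ordered times with successive gaps $i,j,k\ge0$ equals
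\[
\langle e_zT^ie_z,\,T^j(e_zT^ke_z)\rangle.
\]
Separating the projection onto the constants from $T^j$, we see that its modulus is at most $\lambda^{i+k}\sigma^4+\lambda^{i+j+k}\sigma^2$. Hence $N_z=\sum_{i\le m}e_z(X_i^s)$ satisfies $\E N_z^4\le C_\lambda(m^2\sigma^4+m\sigma^2)$. Since $|S_m(f)|\le s\max_z|N_z|$ on $\Fc_s(\phi)$,
\[
\Prob\Big\{\sup_{f\in\Fc_s(\phi)}|\Db_m(f)|>\frac1s\Big\}\le\frac{s^8}{m^2}\sum_z\E N_z^4\le C_\lambda s^8\Big(\frac1{|V_s|}+\frac1m\Big)\le\frac{2C_\lambda}{s^2}.
\]
Summing the exceptional probabilities over $s\ge s_0$ proves \eqref{eq:levels}.

Finally, the finite-dimensional distributions of $\Db_m$ are asymptotically normal, by the central limit theorem for bounded sequences with summable mixing coefficients. The class $\bigcup_{s<s_0}\Fc_s(\phi)$ is a bounded subset of a finite-dimensional space, so $\Db_m$ is asymptotically tight on it. By \eqref{eq:levels}, the remaining functions can be put into a single cell of the partition in Theorem 1.5.6 of VW. This gives asymptotic tightness on the whole class.
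\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berkes, I. and W. Philipp (1979). Approximation theorems for independent and weakly dependent random vectors. \emph{Ann. Probab.} 7, 29--54.

B\"ucher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. \emph{J. Theoret. Probab.} 28, 1028--1037. arXiv:1304.5113.

B\"ucher, A. and I. Kojadinovic (2016). A dependent multiplier bootstrap for the sequential empirical copula process under strong mixing. \emph{Bernoulli} 22, 927--968.

B\"uhlmann, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. \emph{Ann. Statist.} 22, 995--1012.

Dedecker, J., M. Kroll, F. Merlev\`ede and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dedecker, J. and F. Merlev\`ede (2023). Almost sure invariance principle for the Kantorovich distance between the empirical and the marginal distributions of strong mixing sequences. arXiv:2301.05512.

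Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

Doukhan, P., P. Massart and E. Rio (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

Dudley, R. M. and W. Philipp (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. \emph{Z. Wahrsch. Verw. Gebiete} 62, 509--552.

Gin\'e, E. and J. Zinn (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 851--869.

Giraudo, D. and D. Voln\'y (2014). A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle. \emph{Stochastic Process. Appl.} 124, 3769--3781.

Goodman, V., J. Kuelbs and J. Zinn (1981). Some results on the LIL in Banach space with applications to weighted empirical processes. \emph{Ann. Probab.} 9, 713--752.

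Heinkel, B. (1979). Relation entre th\'eor\`eme central-limite et loi du logarithme it\'er\'e dans les espaces de Banach. \emph{Z. Wahrsch. Verw. Gebiete} 49, 211--220.

Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 159--186.

K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.} 17, 1217--1241.

Ledoux, M. and M. Talagrand (1986). Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \emph{Ann. Probab.} 14, 916--921.

Lubotzky, A., R. Phillips and P. Sarnak (1988). Ramanujan graphs. \emph{Combinatorica} 8, 261--277.

Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. \emph{Ann. Probab.} 26, 877--901.

Pisier, G. (1976). Le th\'eor\`eme de la limite centrale et la loi du logarithme it\'er\'e dans les espaces de Banach. \emph{S\'eminaire Maurey--Schwartz 1975--1976}.

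Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.

Pr{\ae}stgaard, J. and J. A. Wellner (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21, 2053--2086.

Radulovi\'c, D. (1996a). The bootstrap of the mean for strong mixing sequences under minimal conditions. \emph{Statist. Probab. Lett.} 28, 65--72.

Radulovi\'c, D. (1996b). The bootstrap for empirical processes based on stationary observations. \emph{Stochastic Process. Appl.} 65, 259--279.

Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. \emph{Ann. Probab.} 23, 1188--1203.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Scholze, F. A. and A. Steland (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

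van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
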